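# With a Small Slack, Nonlinear Predictors Can Feasibly Match the pred(25) of a Uniformly Reliable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In software engineering, a model is often judged by pred(25), the proportion of its predictions that are within 25% of the observed values. Finding the best linear model is known to be NP-hard. In this paper, we show when almost equally good predictions can still be computed. Suppose that, for every input, some unknown linear model is within 25% with probability at least a fixed $p>1/2$. Apart from bounds on bit lengths and coefficients, the inputs, errors, and outliers are arbitrary. Then, for all fixed $\delta,\varepsilon>0$, a polynomial-time algorithm learns, from independent observations, a nonlinear predictor whose pred($25+\delta$) is at least the pred(25) of this model minus $\varepsilon$. For power-law models, and for absolute errors, this holds for every fixed $p>0$. For linear models with relative errors, the threshold $1/2$ cannot be lowered, unless noisy parities of $d$ bits can be detected in time $2^{\widetilde O(d^{3/4})}$. Under known hardness assumptions, the nonlinearity and the slack $\delta$ are also needed.

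## 1 Formulation of the Problem

**Need for robust predictions.** We often want to predict a quantity $y$, such as the effort that a software project will take, from known quantities $x=(x_1,\ldots,x_n)$. Common choices are linear models $c\cdot x$ and power-law models $e^{c_0}x_1^{c_1}\cdots x_n^{c_n}$. Since some observations are grossly wrong, such models are often compared by pred(25), the proportion of cases in which the relative error is at most 25% [7].

**Fitting the best model is hard.** Ceberio, Kosheleva, and Kreinovich [4] proved that maximizing pred(25) over linear models is NP-hard. The version with absolute errors, known as maximum consensus, is also hard to approximate [6].

These results leave two openings. First, a practitioner needs good predictions, whether or not they come from a linear formula. Second, in a hard instance, the best model may fail systematically on certain inputs, while a malfunctioning instrument usually spoils each measurement only with some probability.

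**Uniformly reliable models.** Let us call a model *$p$-reliable* if, for every input $x$, its prediction is within the tolerance with probability at least $p$. The actual probability, the small errors, and the values of the outliers may all depend on $x$ in an arbitrary way. For $p>1/2$, this is a regression version of Massart noise. For $p<1/2$, the outliers may be in the majority everywhere.

**What is known about feasible algorithms.** The closest algorithms each restrict the data further.

- Kane, Karmalkar, and Price [14] allow arbitrary bounded errors and a minority of randomly placed outliers. They fit polynomials of one variable, under specific input distributions.
- Diakonikolas, Park, and Tzamos [10] allow nearly arbitrary inputs when $p>1/2$, but the good observations must be exact.
- Chen, Koehler, Moitra, and Yau [5] allow arbitrary bounded inputs and a minority of randomly placed outliers. They assume random additive errors and bound the mean squared error.
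- A majority of outliers can be handled when the corruptions are independent of $x$ [9], or when the inputs are certifiably anti-concentrated [15, 18]. The last two papers allow the inputs to be corrupted too.

**Problem.** Is reliability alone enough to predict, in feasible time, about as well as the unknown model does? If so, how reliable must the model be?

**What we prove in this paper.** We allow a nonlinear predictor, an arbitrarily small fixed increase in the tolerance, and an arbitrarily small fixed loss in the score. Then every fixed $p>1/2$ is enough for linear models with relative errors. For power-law models and for absolute errors, every fixed $p>0$ is enough. To the best of our knowledge, the result for $p\le 1/2$ is new even when the good observations are exact.

We then show that, for linear models with relative errors, no $p<1/2$ is enough, assuming that learning parity with noise is sufficiently hard. Under this assumption, relative errors have a computational threshold at one half, while absolute errors have none.

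## 2 Main Result and Its Proof

**Definition 1.** *The* window *of an observed value $y$ is*

- $W_\alpha(y)=\{t:|t-y|\le\alpha|y|\}$ *in the* relative case, *where $0<\alpha<1$ and $y\ne0$;*
- $W_\alpha(y)=\{t:|t-y|\le\alpha\}$ *in the* absolute case, *where $\alpha>0$.*

*A* $B$-bit distribution *is a distribution of pairs $(x,y)\in\mathbb Q^n\times\mathbb Q$ in which all numerators and denominators are at most $2^B$ in absolute value. For a function $h$, we set*
$$\mathrm{pred}_\alpha(h)=\Pr[h(x)\in W_\alpha(y)].$$
*We call $h$* $p$-reliable *if $\Pr[h(x)\in W_\alpha(y)\mid x]\ge p$ for every possible $x$. A* linear model *is a function $c\cdot x$ with real coefficients $|c_i|\le2^B$.*

**Definition 2.** *Let $\alpha,p,\varepsilon>0$ and $\delta\ge0$ be fixed rational numbers, with $\alpha+\delta<1$ in the relative case. The* matching problem *is as follows:*

- Given: *$n$, $B$, and access to independent observations from a $B$-bit distribution that has a $p$-reliable linear model;*
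- Find: *a circuit computing a predictor $h$ such that, for every $p$-reliable linear model $c$,*
$$\mathrm{pred}_{\alpha+\delta}(h)\ge\mathrm{pred}_\alpha(c)-\varepsilon.$$

*The problem is* feasible *if a randomized algorithm solves it, with probability at least $0.9$, in time polynomial in $n$ and $B$.*

*Comment.* The usual pred(25) is the relative case with $\alpha=0.25$. The score refers to new observations, so memorizing the sample does not solve the problem. In the formal definition in [4], the error is measured relative to the prediction. This only rescales the predictor, since $|y-t|\le\alpha|t|$ is equivalent to $(1-\alpha^2)t\in W_\alpha(y)$.

**Proposition 1.** *For all $\alpha$ and all $\delta,\varepsilon>0$, the matching problem is feasible:*

- *in the relative case, for every $p>1/2$;*
- *in the absolute case, for every $p>0$.*

**Corollary.** *For positive data, relative errors, and $\delta>0$, the matching problem with power-law models ($|c_i|\le 2^B$) in place of linear ones is feasible for every $p>0$.*

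**Idea of the proof.** As in Lasserre's method [16], we replace the unknown vector $c$ by a list of formal moments. For each $x$, these give moments of the single number $t=c\cdot x$. Our main step is a dichotomy. Either these moments suffice to make a prediction, or they give a polynomial weight under which *no* window can hold a share $p$ of the mass. If the second case is frequent, then the moments contradict reliability, and we obtain a cutting plane. The idea of requiring the good observations to be representative of all the inputs appears, for quadratic weights, in [5].

**Proof of Proposition 1.** Fix a rational $\theta<p$, with $\theta>1/2$ in the relative case and $\theta>0$ in the absolute case. Set
$$\gamma=\min\Big(\frac{\varepsilon}{8},\frac{p-\theta}{5}\Big),\quad \eta=\frac\gamma3,\quad M=\Big\lceil\frac1\eta\Big\rceil,\quad \alpha_1=\alpha+\frac\delta3,\quad\alpha_2=\alpha+\frac{2\delta}3.$$
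A *constant* is a number that depends only on the fixed parameters. The degree $D$ is a large even constant.

**1°. Moments of one variable.** A *moment functional* is a linear functional $E$ on polynomials in $t$ of degree at most $2D$ such that $E1=1$ and $Eq^2>0$ for all nonzero $q$ of degree at most $D$. We use the following classical facts; see [1, Chapters 1–2].

- There is a *representing measure* $\nu$ on $\mathbb R$, for which $Ef=\int f\,d\nu$ whenever $\deg f\le 2D$.
- (Chebyshev–Markov–Stieltjes inequality.) At each point $\tau$, the distribution functions of any two representing measures differ by at most
$$\lambda(\tau)=\min\{Eq^2:\deg q\le D,\ q(\tau)=1\}.$$
- (Gauss quadrature.) A functional that is positive on squares of nonzero polynomials of degree at most $r$ agrees, up to degree $2r-1$, with a positive measure on $r$ points.

For a polynomial $\psi\ge0$ of degree at most $2D$, let
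$$U(\psi,y)=\sup_\nu\int_{W_{\alpha_1}(y)}\psi\,d\nu,$$
where $\nu$ ranges over the representing measures. Call a polynomial $\varphi$ of degree at most $2D$ a *majorant* for $(\psi,y)$ if $\varphi\ge0$ everywhere and $\varphi\ge\psi$ on $W_{\alpha_1}(y)$. We have the standard duality
$$U(\psi,y)=\min\{E\varphi:\varphi\text{ is a majorant}\}.\tag{1}$$
Indeed, the inequality $\le$ is clear. Conversely, the supremum is a finite, concave, positively homogeneous function on the cone of moment vectors of measures, and $E$ is interior to this cone. So some linear function dominates it and agrees with it at $E$. This linear function is a polynomial $\varphi$, and domination at point masses shows that $\varphi$ is a majorant.

**2°. The dichotomy.**

**Lemma.** *For a suitable constant $D$, every moment functional has at least one of the following properties.*

(A) *There are real numbers $h_1,\ldots,h_M$ such that, for all $y$,*
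$$U(1,y)\le\frac1M\,\#\{i:h_i\in W_{\alpha_2}(y)\}+\gamma.$$

(B) *There is a polynomial $\psi\ge0$ of degree at most $2D$ such that $E\psi=1$ and $U(\psi,y)\le\theta$ for all $y$.*

To prove the Lemma, consider the two open intervals that form the interior of $W_{\alpha_2}(y)\setminus W_{\alpha_1}(y)$. We call them *margins*.

Suppose first that every margin contains a point with $\lambda\le\eta$. Fix a representing measure $\mu$, and let $h_i$ be its $(i-\frac12)/M$-quantile. Given $y$, pick such points $\tau_1<\tau_2$ in its two margins. Every representing measure $\nu$ satisfies
$$\nu(W_{\alpha_1}(y))\le\nu((\tau_1,\tau_2])\le\mu((\tau_1,\tau_2])+2\eta\le\frac{\#\{i:h_i\in(\tau_1,\tau_2]\}+1}{M}+2\eta.$$
So (A) holds.

Otherwise, there is a margin $I$ for which
$$Eq^2\ge\eta\,q(\tau)^2\quad\text{for all }\tau\in I\text{ and all }q\text{ with }\deg q\le D.\tag{2}$$
In Parts 3° and 4°, we derive (B) from (2).

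**3°. The relative case.** Multiplying $t$ by a nonzero number preserves the family of windows. So we may assume that $I\subset(0,2)$ and that $I$ has length $\delta/3$. Define
$$s=(Et^{2D})^{1/(2D)},\qquad\Lambda=2(s+2),\qquad q_\tau(t)=\Big(1-\frac{(t-\tau)^2}{\Lambda^2}\Big)^{D/2}\quad(\tau\in I).$$
With $v=(t-\tau)/\Lambda$, we have $q_\tau^2\le e^{-Dv^2}$ for $|v|\le1$, and $q_\tau^2\le v^{2D}$ otherwise. Minkowski's inequality gives $Ev^{2D}\le4^{-D}$. Hence, for every representing measure and every $\xi>0$,
$$\int_{|t-\tau|\ge\xi}q_\tau^2\,d\nu\le e^{-D\xi^2/\Lambda^2}+4^{-D}.\tag{3}$$

Let $\kappa=(1-\alpha_1)/4$. We claim that $s>4/\kappa$. If not, then $\Lambda\le9/\kappa$. Fix $\nu$, and cut $I$ into $\lceil2/\eta\rceil$ equal open intervals. One of them has measure at most $\eta/2$. Let $\tau$ be its midpoint and $\xi$ its half-length, which is a constant. For large $D$, (3) gives $Eq_\tau^2<\eta$, contradicting (2).

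Now fix any $\tau\in I$, and set
$$\psi_1=q_\tau^2/Eq_\tau^2,\qquad\psi_2=(t/s)^{2D}.$$
Then $E\psi_1=E\psi_2=1$, and every window has little weight under one of these two polynomials:

- If $|y|\le s/4$, then $|t|\le s/2$ on the window, so $U(\psi_2,y)\le4^{-D}$.
- If $|y|>s/4$, then $|t-\tau|\ge\kappa s-2\ge\kappa s/2$ on the window. Since $\Lambda\le3s$, (2) and (3) give $U(\psi_1,y)\le(e^{-D\kappa^2/36}+4^{-D})/\eta$.

For large $D$, both bounds are at most $2\theta-1$. Thus $\psi=(\psi_1+\psi_2)/2$ satisfies (B).

**4°. The absolute case.** After an affine change of variable, the windows $W_{\alpha_1}(y)$ are the intervals $[y-1,y+1]$, and $I$ contains $[0,\ell]$ for a constant $\ell\in(0,1]$. Let $r=\lceil3/\theta\rceil$ and $b=r+1$.

*4.1°. A weight with few heavy windows.* Let $\omega$ be a nonzero sum of squares of polynomials of degree at most $D-r$. Let $P_1,\ldots,P_r$ be an orthonormal basis of the polynomials of degree less than $r$, for the inner product $E[\omega fg]$. Set
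$$\psi_\omega=\frac\omega r\sum_{j=1}^rP_j^2.$$
This polynomial does not depend on the choice of basis, and $E\psi_\omega=1$. Let $g_1,\ldots,g_r$ be the Gauss nodes of the functional $f\mapsto E[\omega f]$, with weights $m_i$. We claim that
$$U(\psi_\omega,y)\le2/r\quad\text{whenever }|y-g_i|\ge r\text{ for all }i.\tag{4}$$
Indeed, if $q=(t-y)f$ has degree less than $r$, then
$$\int_{[y-1,y+1]}\omega q^2\,d\nu\le E[\omega f^2]=\sum_im_if(g_i)^2\le\frac1{r^2}\sum_im_iq(g_i)^2=\frac{E[\omega q^2]}{r^2}.$$
Choose the basis so that all but one of its elements vanish at $y$. We get $U(\psi_\omega,y)\le\frac1r\big(1+\frac{r-1}{r^2}\big)$, which proves (4).

Thus, all windows with $U(\psi_\omega,y)>2/r$ lie in the $r$ intervals $[g_i-b,g_i+b]$.

*4.2°. Polynomials that decay on given intervals.* Let $F$ be a union of at most $r^2$ intervals of radius $b$, and let $d_0=10b^2$. We claim that, for every $\tau$ and every positive integer $a$, there is a polynomial $R_\tau$ of degree at most $6^{r^2+1}a$ for which
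$$R_\tau(\tau)=1,\qquad|R_\tau(t)|\le\big(1+(t-\tau)^2\big)^{-a/d_0^2}\quad\text{for all }t\in F.\tag{5}$$
Note that the degree bound does not depend on where the intervals are.

Call an interval *far* if its center is at distance at least $9b^2$ from $\tau$. Let $d_1\le\cdots\le d_m$ be these distances for the far intervals. With $u=(t-\tau)^2$, take
$$R_\tau(t)=\prod_{j=0}^m\big(1-u/d_j^2\big)^{6^ja}.$$

If $t$ lies in an interval that is not far, then $u\le d_0^2\le2d_j^2$ for all $j$. So $|R_\tau(t)|\le(1-u/d_0^2)^a\le e^{-au/d_0^2}$, which implies (5).

If $t$ lies in the $j$-th far interval, then $u\le2d_j^2$, and:

- $|1-u/d_i^2|\le d_j^2$ for $i<j$;
- $|1-u/d_j^2|\le3b/d_j\le d_j^{-1/2}$;
- $|1-u/d_i^2|\le1$ for $i>j$.

Since $2(6^j-1)/5-6^j/2\le-1/2$, we get $|R_\tau(t)|\le d_j^{-a/2}\le(1+u)^{-a/8}$. This also implies (5).

*4.3°. A weight that avoids $F$.* Let $J$ be a multiple of $r$, let $\tau_j=j\ell/J$ for $1\le j\le J$, and let $\omega=\sum_jR_{\tau_j}^2$. We will choose $J$, then $a$, and then $D\ge6^{r^2+1}a+r$.

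For $\deg q<r$, applying (2) to each $R_{\tau_j}q$ gives
$$E[\omega q^2]\ge\eta\sum_jq(\tau_j)^2.$$
The points $\tau_j$ split into $J/r$ progressions, each with $r$ points and step $\ell/r$. Apply Lagrange interpolation and the Cauchy–Schwarz inequality on each progression, and average the results:
$$q(t)^2\le\frac{r^2}J\Big(\frac r\ell\Big)^{2r}(1+|t|)^{2r}\sum_jq(\tau_j)^2.$$
Also, $(1+|t|)^2\le5(1+(t-\tau_j)^2)$ for each $j$. So for $t\in F$, (5) gives
$$(1+|t|)^{2r}\omega(t)\le5^r\sum_j\big(1+(t-\tau_j)^2\big)^{r-2a/d_0^2}.$$
At most one $\tau_j$ is closer to $t$ than $\ell/(2J)$. Hence, for $a$ large in terms of $J$, the right-hand side is at most $2\cdot5^r$.

Combining the three estimates, we get $\omega(t)q(t)^2\le(C/J)\,E[\omega q^2]$ on $F$, where $C=2\cdot5^rr^2(r/\ell)^{2r}/\eta$. Choose $J\ge rC$, and apply this bound to each $P_j$. We conclude that
$$\psi_\omega\le1/r\quad\text{on }F.\tag{6}$$

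*4.4°. Averaging.* Start with $F=\emptyset$, and repeat the following $r$ times: construct $\omega$ as in 4.3°, record $\psi_\omega$, and add to $F$ the $r$ intervals from 4.1°.

If a window has $U(\psi_\omega,y)>2/r$ in some round, then it lies in $F$ in all later rounds, where (6) applies. So this happens in at most one round, and in that round $U\le1$. The average $\psi$ of the recorded polynomials therefore satisfies $U(\psi,y)\le1/r+2/r\le\theta$ for every $y$. The Lemma is proven.

**5°. Computing the objects in the Lemma.** By (1), all our conditions are first-order formulas over the reals, of constant size, with the moments as parameters. For such a formula with rational parameters, cylindrical algebraic decomposition [2] takes time polynomial in their bit length. It finds a rational interior point of the set defined by the formula, or reports that the interior is empty. We use it in three ways.

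- *Lists.* We look for $h_1,\ldots,h_M$ that satisfy (A) with $\alpha+\delta$ in place of $\alpha_2$. If (A) holds, then this set has an interior point, since the larger tolerance allows us to move each $h_i$ slightly. (In the relative case, an entry $h_i=0$ lies in no window and can be moved freely.)
- *Tests.* If no list is found, then (B) holds. We find $\psi\ge0$ with $E\psi>0$ and $U(\psi,y)\le(\theta+\gamma)E\psi$ for all $y$, and we normalize it so that $E\psi=1$.
- *Majorants.* Given $\psi$ and $y$, we find a majorant with $E\varphi\le U(\psi,y)+\gamma$.

The last two sets have interior points, because we can add to an exact solution any polynomial $f\ge0$ of degree at most $2D$ with $Ef\le\gamma$.

**6°. The search space.** Append to $x$ a coordinate equal to 1, so that $x\ne0$, and let $n$ now include this coordinate. Let $c^*$ be a best $p$-reliable model, with coefficient 0 at the new coordinate.

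We search for a linear functional $\mathcal E$, with $\mathcal E1=1$, on polynomials in $c$ of degree at most $2D$. Its values on the nonconstant monomials form a point of $\mathbb R^N$, where $N=\binom{n+2D}{2D}-1$ is polynomial in $n$.

Let $\rho=\min(1,\delta)\,4^{-B}/(6D)$. Consider the $N+1$ points $c'=c^*+\rho e$, where $e$ is a vector of non-negative integers with sum at most $2D$. For each of them,
$$c^*\cdot x\in W_\alpha(y)\quad\text{implies}\quad c'\cdot x\in W_{\alpha_1}(y).\tag{7}$$
Let $\Delta\subset\mathbb R^N$ be the simplex whose vertices are the evaluations at these points.

A polynomial of degree at most $2D$ is determined by its values at the points $e$. So the evaluations at these points span a nondegenerate integer simplex, of volume at least $1/N!$. Scaling by $\rho$ multiplies this volume by at least $\rho^{2DN}$. Translation by $c^*$ acts on monomials by a unitriangular map, and so preserves volume. Thus, for some $L=\mathrm{poly}(n,B)$, the simplex $\Delta$ has volume greater than $2^{-L}$ and lies in the ball of radius $2^L$ about the origin.

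We use the ellipsoid method in the following form [12, Theorem 3.2.1]. Suppose that an oracle, given a point $z$, either accepts it or returns a nonzero linear form $g$ with $g\ge g(z)$ on $\Delta$. Then the oracle accepts one of the first $\mathrm{poly}(N,L)$ queries. Each query has $\mathrm{poly}(N,L)$ bits, and the running time is polynomial in $N$, $L$, and the lengths of the answers.

**7°. The oracle.** Fix a target score $\sigma$. Given $\mathcal E$, the oracle proceeds as follows.

*Step 1.* By Gaussian elimination, check whether $\mathcal EP^2\le0$ for some nonzero $P$ of degree at most $D$. If so, return the linear form $\mathcal E'\mapsto\mathcal E'P^2$ without its constant term. Otherwise, $E_xf=\mathcal Ef(c\cdot x)$ is a moment functional for every $x$.

Call $x$ *resolved* if Part 5° finds a list for $E_x$. In this case, let $h_i(x)$ be the entries of the list. For other $x$, set $h_i(x)=0$. These $M$ predictors are computable in polynomial time from $\mathcal E$ and $x$.

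*Step 2.* Draw $K$ new observations $(x_k,y_k)$. Let $S$ be the set of indices with unresolved $x_k$. If $|S|<\gamma K$, go to Step 3.

Otherwise, compute a test $\psi_k$ for each $k\in S$, and let $v_k$ be the coefficient vector of the polynomial $c\mapsto\psi_k(c\cdot x_k)$. Let $L'=\mathrm{poly}(n,B)$ be such that $2^{L'}$ bounds the norms of all possible $v_k$ and of the vectors of monomials at the points $c'$. This bound does not depend on $K$.

Next, we remove influential inputs, following Dunagan and Vempala [11]. Let
$$A=4^{-L'}\mathrm{Id}+\sum_{k\in S}v_kv_k^T.$$
While some $k\in S$ has $v_k^TA^{-1}v_k>\beta^2$, delete it from $S$ and update $A$. The number $\beta\in(0,1)$ is chosen in Part 8°. Each deletion multiplies $\det A$ by less than $1-\beta^2$, so there are $O(N(L'+\log K)/\beta^2)$ deletions. We take $K$ large enough that this number is less than $\gamma K$. Then $S$ remains nonempty.

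Compute majorants $\varphi_k$ for $(\psi_k,y_k)$, and return the cut
$$\sum_{k\in S}\mathcal E'\big[\varphi_k(c\cdot x_k)-(p-\gamma)\psi_k(c\cdot x_k)\big]+\gamma\ge0\tag{8}$$
on the unknown functional $\mathcal E'$. The query violates this inequality, since at $\mathcal E'=\mathcal E$ the left-hand side is at most $(\theta+3\gamma-p)|S|+\gamma<0$.

*Step 3.* Compute majorants $\varphi_k$ for $(1,y_k)$, $1\le k\le K$, and consider the inequality
$$\sum_{k=1}^K\mathcal E'\varphi_k(c\cdot x_k)\ge(\sigma-\gamma)K.\tag{9}$$
If $\mathcal E$ violates it, return it as a cut. Otherwise, accept, and output $h_1,\ldots,h_M$.

**8°. The cuts keep $\Delta$.** Assume that $\sigma\le\mathrm{pred}_\alpha(c^*)$. It suffices to check the vertices of $\Delta$. Step 1 is valid because $P(c')^2\ge0$. Let $w_k$ be the indicator of the event $c^*\cdot x_k\in W_\alpha(y_k)$.

For (9), property (7) gives $\varphi_k(c'\cdot x_k)\ge w_k$. By Hoeffding's inequality, this cut is invalid with probability at most $e^{-2\gamma^2K}$.

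For (8), condition on the past and on $x_1,\ldots,x_K$. This fixes the tests and the final set $S$, because *they were computed without looking at the $y_k$*. The $w_k$ remain independent, and reliability says that each has mean at least $p$.

Fix a point $c'$, with vector of monomials $u$. Let $f_k=\psi_k(c'\cdot x_k)=v_k\cdot u\ge0$ and $\Psi=\sum_{k\in S}f_k$. For $k\in S$, the Cauchy–Schwarz inequality gives
$$f_k^2\le\beta^2u^TAu\le\beta^2\Big(1+\sum_{j\in S}f_j^2\Big)\le\beta^2(1+\Psi)^2.$$
So $\sum_{k\in S} f_k^2\le\beta(1+\Psi)^2$. By Hoeffding's inequality, except with probability $e^{-2\gamma^2/\beta}$,
$$\sum_{k\in S}\varphi_k(c'\cdot x_k)\ge\sum_{k\in S}w_kf_k\ge p\Psi-\gamma(1+\Psi).$$
This is (8) at the vertex corresponding to $c'$.

There are polynomially many vertices and queries. So we can choose $1/\beta$, and then $K$, polynomial in $n$ and $B$, such that all cuts are valid with probability at least $0.99$. In that event, the oracle accepts some query.

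**9°. The accepted predictors are good.** On acceptance, (9) gives $\sum_kU_k(1,y_k)\ge(\sigma-2\gamma)K$, where $U_k$ refers to $E_{x_k}$. The unresolved indices contribute at most $\gamma K$. Using the lists for the other indices, we get
$$\frac1{KM}\sum_{k=1}^K\#\{i:h_i(x_k)\in W_{\alpha+\delta}(y_k)\}\ge\sigma-4\gamma.$$
The predictors were fixed before these observations were drawn. By Hoeffding's inequality and a union bound over the queries, for large enough $K$ some $h_i$ has $\mathrm{pred}_{\alpha+\delta}(h_i)\ge\sigma-5\gamma$, except with probability $0.01$.

Finally, run the procedure for every multiple $\sigma\in[0,1]$ of $\gamma$. Abandon a run if it exceeds the query bound or produces a cut with zero normal vector. One of these targets satisfies $\mathrm{pred}_\alpha(c^*)-\gamma\le\sigma\le\mathrm{pred}_\alpha(c^*)$. On a new sample, estimate the scores of all resulting predictors to within $\gamma$, with failure probability $0.01$, and return the best one. Its score is at least $\mathrm{pred}_\alpha(c^*)-8\gamma$. The proposition is proven.

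**Proof of the Corollary.** The logarithm of a power-law model is linear in $(1,\ln x_1,\ldots,\ln x_n)$. The condition $|t-y|\le\alpha y$ says that $\ln t$ is within $\frac12\ln\frac{1+\alpha}{1-\alpha}$ of $\ln y+\frac12\ln(1-\alpha^2)$. Increasing $\alpha$ by $\delta$ extends this interval by a positive constant at each end.

We apply the absolute case, truncate the prediction to the range of the possible windows, and exponentiate it. Part of the slack absorbs the rounding of logarithms and exponentials to polynomially many bits. If rounding merges several inputs, then their conditional success probabilities are averaged, so reliability is preserved.

*Comment.* The degree of the polynomial running time depends on $\alpha,\delta,p,\varepsilon$, and our bound on it is large, so we do not claim that the algorithm is practical. Note also that the predictor is compared with the best *reliable* model. An unreliable linear model may have a higher score.

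## 3 Why the Restrictions Are Needed

In this section, errors are relative.

**The threshold 1/2 cannot be lowered.** In the decision version of *learning parity with noise* (LPN), we can draw pairs $(a,b)$, with $a$ uniform in $\{0,1\}^d$. We must decide whether $b$ is an independent fair bit, or equals $a\cdot s \bmod 2$, for a fixed secret $s\in\{0,1\}^d$, flipped with a constant probability $\zeta>0$. The algorithm of [3] takes time $2^{O(d/\log d)}$. We know of no algorithm with time $2^{d^{\,c}}$ for any $c<1$.

**Proposition 2.** *Let $0<p<1/2$, $\varepsilon>0$, and $\alpha+\delta<1$. Suppose that a polynomial-time algorithm finds, with probability at least $0.9$, a predictor with $\mathrm{pred}_{\alpha+\delta}\ge p+\varepsilon$ whenever some $p$-reliable linear model has $\mathrm{pred}_\alpha\ge1-p-\varepsilon$. Then, for some constant $\zeta>0$, LPN can be solved in time $2^{O(d^{3/4}\log^{3/2}d)}$.*

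In particular, this conclusion follows if the matching problem is feasible with $\varepsilon\le(1-2p)/3$.

**Proof.** Following Daniely [8], we interpolate parity on its typical range. The new ingredient is a gate that sends the model into one known window on *all* other inputs. This is what makes the model reliable.

Let $k=\lceil\log_2(1/p)\rceil$, and choose $\zeta$ so that
$$(1-p)(1-\zeta)^k>\max(p,\,1-p-\varepsilon).$$
Fix an integer $Y>2/(1-\alpha-\delta)$, so that distinct powers of $Y$ have disjoint windows $W_{\alpha+\delta}$. By padding, assume that $d=w^2$.

Each observation uses $k$ pairs $(a^j,b^j)$. Split each $a^j$ into $w$ blocks of $w$ bits. Call a block *atypical* if the sum of $s_i(a^j_i-\frac12)$ over this block exceeds $\sqrt{w\ln d}$ in absolute value. The number $Z$ of atypical blocks is a polynomial of degree at most $w$ in the bits $a^j_i$. By Hoeffding's inequality, $Z=0$ with probability $1-o(1)$.

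When $Z=0$, each integer $a^j\cdot s$ is within $V=w\sqrt{w\ln d}$ of $\frac12\sum_is_i$. Interpolation gives a polynomial of degree at most $2V$ in $a^j\cdot s$ that, on this range, equals 1 at even integers and $Y^{2^{j-1}}$ at odd ones. Let $f$ be the product of these $k$ polynomials. Lagrange's formula bounds $|f|$ on the whole cube by some $H_0=2^{\mathrm{poly}(d)}$ that does not depend on $s$. Let $H$ be the least power of $Y$ that exceeds both $2H_0/\alpha$ and $Y^{2^k}$.

As in [17], a rescaled Chebyshev polynomial gives $G$ of degree $O(\sqrt w)$ with $G(0)=0$ and $|G(z)-1|\le\alpha/2$ for $1\le z\le kw$. Set
$$t=f+H\cdot G(Z).$$
Then $t=f$ when $Z=0$, and $t\in W_\alpha(H)$ otherwise. The degree of $t$ is $O(V)$. So $t$ is a linear model in the vector $x$ of all multilinear monomials up to this degree. We have $n=2^{O(d^{3/4}\log^{3/2}d)}$, and by Möbius inversion the coefficients are at most $2^{\mathrm{poly}(d)}$.

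With probability $p$, set $y=H$. Otherwise, set $y=Y^{\sum_j2^{j-1}b^j}$.

If the bits $b^j$ are noisy parities, then $t$ succeeds with probability at least $p$ when $Z>0$, and at least $(1-p)(1-\zeta)^k$ when $Z=0$. So $t$ is $p$-reliable and, for large $d$, has score at least $1-p-\varepsilon$.

If the bits $b^j$ are fair, then $y$ is independent of $x$, and each of its values has probability at most $p$. So every predictor has score at most $p$.

Running the algorithm up to its time bound, and estimating the score of its output, distinguishes the two cases. The proposition is proven.

**The predictor cannot be required to be linear.** The next proof uses pairs of windows that touch at one point, a device introduced for this problem in [4].

**Proposition 3.** *For every $\alpha$ and every $p\in(1/2,1)$, there are $\delta,\varepsilon>0$ for which the matching problem, with the output required to be the coefficient vector of a linear function, is not feasible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

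**Proof.** Given a graph, pick a random edge $\{i,j\}$. Let $x$ be one of the vectors $e_i$, $e_j$, $(e_i+e_j)/2$ with equal probabilities, where the $e_i$ are the coordinate vectors. With probability $p$, set $y=1$. Otherwise, choose with equal probabilities between two values of $y$:

- for $x=e_i$ or $e_j$, the values whose windows end at $1-\alpha$ and start at $1+\alpha$, respectively;
- for $x=(e_i+e_j)/2$, the values whose windows end at 1 and start at 1, respectively.

A vector $c$ defines the cut $\{i:c_i>1\}$. Let $\mathrm{cut}(c)$ be the proportion of edges that cross it. Every $c\in\{1-\alpha,1+\alpha\}^n$ is $p$-reliable, and its score is
$$\frac{1+p}2+\frac{1-p}6\,\mathrm{cut}(c).\tag{10}$$

For small $\delta$, (10) is also an upper bound on $\mathrm{pred}_{\alpha+\delta}(c)$ for every real $c$. Indeed, the success probability at $e_i$ is at most $(1+p)/2$, and it is at most $p$ unless $c_i$ is within $\alpha/4$ of $1\pm\alpha$. The success probability at $(e_i+e_j)/2$ is at most $(1+p)/2$, unless $(c_i+c_j)/2$ is within $\alpha/4$ of 1. So an uncut edge can gain $(1-p)/2$ at its midpoint only by losing at least as much at an endpoint.

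Thus, a linear solution would approximate the maximum cut to within a proportion $6\varepsilon/(1-p)$ of the edges. For small $\varepsilon$, this is NP-hard [13]. The proposition is proven.

**The slack cannot be removed.** To learn halfspaces *agnostically* means to find, for an arbitrary distribution of labeled examples, a classifier of any form that is almost as accurate as the best halfspace. This is infeasible under assumptions on random constraint satisfaction [8] or on lattices [19].

**Proposition 4.** *Let $p<1$. If the matching problem with $\delta=0$ is feasible for every $\varepsilon>0$, then halfspaces over integer vectors can be learned agnostically, with any fixed excess error, in time polynomial in the dimension and the bit length.*

**Proof.** On integer vectors $\xi$ of a given bit length, a best halfspace is the sign of an affine function $g$ with integer coefficients of polynomial length. We may take $1\le|g(\xi)|\le\Gamma$, for a known bound $\Gamma$ of polynomial length. Let $\kappa=\alpha/\Gamma$ and $x=(1,\xi)$.

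With probability $p$, set $y=1$. Otherwise, choose $y$ so that its window starts at $1+\kappa$ if the label is positive, and ends at $1-\kappa$ if the label is negative.

The model $1+\kappa g$ is $p$-reliable. Its score is $p+(1-p)\,\mathrm{acc}(\operatorname{sign}g)$, where acc denotes classification accuracy. Any predictor $h$ has score at most $p+(1-p)\,\mathrm{acc}(\operatorname{sign}(h-1))$. So a solution of the matching problem gives a classifier with excess error at most $\varepsilon/(1-p)$. The proposition is proven.

*Comment.* We leave open the boundary value $p=1/2$ in the relative case, and the best dependence of the exponent on $p$, $\delta$, and $\varepsilon$.
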